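Claude

*Autonomous unpublished manuscript*

UDC 517.9

# THE ADMISSIBLE INERTIA IN THE REGULARIZED PROXIMAL POINT ALGORITHM FOR VECTOR CONVEX OPTIMIZATION

We study Buong's inertial proximal algorithm for finitely many convex functionals with a common minimizer in a Hilbert space. For regularization parameters that decrease to zero and are not summable, we prove strong convergence under conditions that do not involve the iterates. If the steps vary arbitrarily in $[c_0,\kappa c_0]$, the supremum of the admissible bounds on the inertia is $\frac13+\Theta\big(\sqrt{\ln\ln\kappa/\ln\kappa}\big)$ as $\kappa\to\infty$, and $1-\Theta((\kappa-1)^2)$ as $\kappa\to1$. The bound $1/3$ is admissible for every $\kappa$, whereas each constant inertia in $(1/3,1)$ produces a cycle for some strongly convex functional and some periodic steps.

## 1. Introduction

Throughout, $\varphi_0,\dots,\varphi_N$ are proper lower semicontinuous convex functionals on a real Hilbert space $H$. We seek a point of the closed convex set

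$$S=\bigcap_{j=0}^N\operatorname{argmin}\varphi_j. \tag{1.1}$$

It is assumed to be nonempty, and $x_*$ denotes its element of least norm.

For this problem Nguyen Buong [1] proposed the algorithm

$$c_n\Big(\sum_{j=0}^N\alpha_n^jA_j^n(z_{n+1})+\varepsilon_nz_{n+1}\Big)+z_{n+1}-z_n\ni\gamma_n(z_n-z_{n-1}),\qquad \varepsilon_n=\alpha_n^{N+1}, \tag{1.2}$$

where $n\ge1$ and $z_0,z_1\in H$. The operators $A_j^n$ are maximal monotone and satisfy

$$\rho\big(A_j^n(x),\partial\varphi_j(x)\big)\le h_ng(\|x\|), \tag{1.3}$$

where $\rho$ is the Hausdorff distance and $g$ is bounded on bounded sets. The basic conditions on the parameters are

(i) $0<c_0\le c_n\le C_0$, $\quad0\le\gamma_n\le\bar\gamma<1$, $\quad0<\alpha_n\searrow0$;

(ii) $\sum_n\varepsilon_n=\infty$.

Theorem 2.2 of [1] gives $z_n\to x_*$ under (i), (ii), a boundedness assumption on $\partial\varphi_j$, and the further conditions

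$$\sum_n\gamma_n\|z_n-z_{n-1}\|<\infty,\qquad\gamma_n\|z_n-z_{n-1}\|=o(\varepsilon_n), \tag{1.4}$$

$$h_n+h_{n+1}+|\alpha_{n+1}-\alpha_n|=o(\varepsilon_n\varepsilon_{n+1}). \tag{1.5}$$

Condition (1.4) depends on the iterates, and it makes the inertial term negligible even in comparison with the regularization. We ask how much inertia is allowed without it.

For the method without regularization, F. Alvarez and H. Attouch [2] proved weak convergence for a maximal monotone operator when $\gamma_n$ is nondecreasing and $\bar\gamma<1/3$. For a convex functional, F. Alvarez [3] allowed any $\bar\gamma<1$, provided $\gamma_n/c_n$ is nonincreasing. General inertial coefficients were studied by H. Attouch and A. Cabot [4].

Regularization was combined with inertia for common solution problems in [5, 6]. The recent penalty scheme of S. Qu, M. Staudigl and J. Peypouquet [7] uses monotone inertia with $\bar\gamma<1/3$. For one functional and continuous time, the sufficiency of the analogue of (ii) goes back to H. Attouch and M.-O. Czarnecki [8]. The papers [9–11] prove strong convergence for one functional with Nesterov-type coefficients $\gamma_n\to1$ and regularly chosen steps. That regime lies outside (i) and is not treated here.

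Put $\kappa=C_0/c_0$. Call $\bar\gamma$ *admissible* for $\kappa$ if, with exact data, (i) and (ii) alone imply $z_n\to x_*$ for all spaces, problems and starting points. Let $\gamma^*(\kappa)$ be the supremum of the admissible values. In Section 2 we prove that

$$\gamma^*(\kappa)-\frac13\asymp\sqrt{\frac{\ln\ln\kappa}{\ln\kappa}}\quad(\kappa\to\infty),\qquad1-\gamma^*(\kappa)\asymp(\kappa-1)^2\quad(\kappa\to1). \tag{1.6}$$

In particular, (1.4) can be deleted from the theorem of [1], for all $c_0$ and $C_0$, if and only if $\bar\gamma\le1/3$. We also remove the boundedness assumption on $\partial\varphi_j$ and replace (1.5) by $h_n=o(\varepsilon_n)$. For inexact data and inertia above $1/3$ without (1.4), we assume that $g$ grows at most linearly.

To our knowledge, (1.6) is new even for one functional without regularization. This case is treated in Section 3, together with other applications. We determine the orders in (1.6), but not the best constants.

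The symbol $\asymp$ denotes two-sided estimates with positive absolute constants, and $C$ denotes constants independent of $n$.

## 2. Main result

We begin with the regularized functionals

$$F_n(x)=\sum_{j=0}^N\alpha_n^j\big(\varphi_j(x)-\min\varphi_j\big)+\frac{\varepsilon_n}2\|x\|^2.$$

Under (i) we have $0\le F_{n+1}\le F_n$. By strong convexity, $F_n$ has a unique minimizer $x_n$, and

$$F_n(x)-F_n(x_n)\ge\frac{\varepsilon_n}2\|x-x_n\|^2. \tag{2.1}$$

We need the following form of the classical Tikhonov argument (cf. [1, Theorem 2.1]).

**Theorem 2.1.** *If $\alpha_n\to0$, then $x_n\to x_*$ and $\Delta_n:=F_n(x_*)-F_n(x_n)=o(\varepsilon_n)$.*

**Proof.** The inequality $F_n(x_n)\le F_n(x_*)=\varepsilon_n\|x_*\|^2/2$ gives

$$\|x_n\|\le\|x_*\|,\qquad\varphi_j(x_n)-\min\varphi_j\le\tfrac12\alpha_n^{N+1-j}\|x_*\|^2\to0.$$

Every weak cluster point of $\{x_n\}$ therefore lies in $S$ and has norm at most $\|x_*\|$, so it equals $x_*$. The bound on the norms makes the convergence strong. Finally, $0\le\Delta_n\le\varepsilon_n(\|x_*\|^2-\|x_n\|^2)/2$. ∎

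Next we consider the recursion

$$c_n\partial F_n(z_{n+1})+z_{n+1}-z_n\ni\gamma_n(z_n-z_{n-1})+e_n,\qquad\|e_n\|\le\eta_n(1+\|z_{n+1}\|). \tag{2.2}$$

By the *exact algorithm* we mean (2.2) with $e_n=0$. It determines $z_{n+1}$ uniquely.

**Theorem 2.2.** *Let* (i) *and* (ii) *hold, let $\eta_n=o(\varepsilon_n)$, and suppose that one of the following conditions is satisfied:*

(a) $\sup_{n\ge2}\gamma_n^2c_{n-1}/c_n<1$;

(b) $\bar\gamma<2\sqrt\kappa/(1+\kappa)$;

(c) *$\bar\gamma\le\frac13+10^{-5}J^{-2}$ for some integer $J\ge2$ with $\kappa\le J^{J^4}$.*

*Then every sequence satisfying* (2.2) *converges strongly to $x_*$.*

**Proof.** Put

$$v_n=z_n-z_{n-1},\qquad d_{n+1}=\gamma_nv_n-v_{n+1},\qquad s_n=\sum_{k\ge n}\gamma_n\gamma_{n+1}\cdots\gamma_k.$$

Sums of this kind are used in [4]. They satisfy $s_n=\gamma_n(1+s_{n+1})$ and $0\le s_n\le\bar s:=\bar\gamma/(1-\bar\gamma)$. Define

$$E_n(x)=\|z_n-x\|^2+2s_n\langle z_n-x,v_n\rangle+\tfrac12\|v_n\|^2,$$

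$$Q_n=2s_n\langle v_n,v_{n+1}\rangle-\tfrac12\|v_n\|^2-\tfrac12\|v_{n+1}\|^2.$$

Substituting $z_n=z_{n+1}-v_{n+1}$ in $E_n(x)$, we obtain the identity

$$E_{n+1}(x)-E_n(x)=-2(1+s_{n+1})\langle d_{n+1},z_{n+1}-x\rangle+Q_n. \tag{2.3}$$

For $\bar\gamma>1/3$ the terms $Q_n$ may be positive. The main step is to control their sums.

**Lemma.** *Let* (i) *and one of* (a)–(c) *hold, and let real numbers $f_n$ satisfy*

$$\langle d_n,z_n-z_m\rangle\ge c_{n-1}(f_n-f_m),\qquad2\le m<n. \tag{2.4}$$

*Then there are constants $b\ge0$ and $\delta,K>0$ such that, for all $n\ge1$, $x\in H$ and $2\le m\le k$,*

$$E_n(x)+b\|v_n\|^2\ge\delta\big(\|z_n-x\|^2+\|v_n\|^2\big), \tag{2.5}$$

$$b\|v_k\|^2+\sum_{n=m}^{k-1}\big(Q_n+\delta\|v_{n+1}\|^2\big)\le K\Big(\|v_m\|^2+f_m-\min_{m\le n\le k}f_n\Big). \tag{2.6}$$

**Proof of the lemma.** For consecutive indices, (2.4) reads

$$\|v_{n+1}\|^2-\gamma_n\langle v_n,v_{n+1}\rangle\le c_n(f_n-f_{n+1}). \tag{2.7}$$

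*Cases* (a) *and* (b). Here an energy argument of the type used in [3] suffices. We claim that

$$w_{n+1}\|v_{n+1}\|^2-\vartheta w_n\|v_n\|^2\le f_n-f_{n+1}$$

with $\vartheta<1$ and with $w_n$ lying between two positive constants.

In case (a), take $w_n=1/(2c_{n-1})$ and use $2\gamma_n\langle v_n,v_{n+1}\rangle\le\gamma_n^2\|v_n\|^2+\|v_{n+1}\|^2$.

In case (b), take $w_n=w=1/(c_0+C_0)$. Since $c_n(1-wc_n)\ge wc_0C_0$, we have

$$\Big(\frac1{c_n}-w\Big)\|v_{n+1}\|^2-\frac{\gamma_n}{c_n}\langle v_n,v_{n+1}\rangle\ge-\frac{\gamma_n^2\|v_n\|^2}{4c_n(1-wc_n)}\ge-\vartheta w\|v_n\|^2,$$

where $\vartheta=\bar\gamma^2(1+\kappa)^2/(4\kappa)<1$.

Summing the claimed inequality gives $\sum_{n=m+1}^k\|v_n\|^2\le C(\|v_m\|^2+f_m-\min_{m\le n\le k}f_n)$. Also $Q_n\le\bar s(\|v_n\|^2+\|v_{n+1}\|^2)$. Hence (2.5) and (2.6) hold with $b=2\bar s^2$, $\delta=1/2$ and a sufficiently large $K$.

*Case* (c). Take $b=0$ and $\delta=3\cdot10^{-5}J^{-2}$, and put $\sigma_n=\|v_{n+1}-v_n\|^2$.

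*Step 1: elementary estimates.* We have $s_n\le\frac12+\delta\le\frac35$ and $\gamma_n\le\frac38$. Consequently,

$$E_n(x)\ge\tfrac1{10}\big(\|z_n-x\|^2+\|v_n\|^2\big),\qquad Q_n\le\tfrac14\|v_n\|^2, \tag{2.8}$$

which proves (2.5). Moreover,

$$Q_n\le3\delta\|v_{n+1}\|^2-\tfrac14\sigma_n. \tag{2.9}$$

Indeed, if $\langle v_n,v_{n+1}\rangle\le0$, then $Q_n\le-\sigma_n/4$. Otherwise $Q_n\le2\delta\langle v_n,v_{n+1}\rangle-\sigma_n/2$, and $2\langle v_n,v_{n+1}\rangle\le3\|v_{n+1}\|^2+\sigma_n$.

Next,

$$\gamma_n\langle v_n,v_{n+1}\rangle\le\tfrac38\big(\|v_{n+1}\|^2+\|v_{n+1}\|\sqrt{\sigma_n}\big)\le\tfrac12\big(\|v_{n+1}\|^2+\sigma_n\big),$$

so (2.7) yields

$$\|v_{n+1}\|^2\le\sigma_n+2c_n(f_n-f_{n+1}). \tag{2.10}$$

*Step 2: excursions.* Call an integer interval $[p,q]$, $2\le p<q$, an *excursion* if $f_n\ge f_p$ for all $p<n\le q$. For an excursion, (2.10) gives $\|v_{p+1}\|^2\le\sigma_p$, and hence $\|v_p\|^2\le4\sigma_p$. Summing (2.3) with $x=z_p$ and using (2.4), we get

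$$E_q(z_p)+2\sum_{n=p+1}^qc_{n-1}(f_n-f_p)\le2\sigma_p+\sum_{n=p}^{q-1}Q_n. \tag{2.11}$$

We shall prove by induction on $k$ that every excursion $[m,k]$ satisfies

$$\sum_{n=m+1}^k\|v_n\|^2\le605J^2\sum_{n=m}^{k-1}\sigma_n. \tag{2.12}$$

Assume this for all excursions ending before $k$. For $k=3$ the assumption is empty.

Let $[p,q]$ be an excursion with $q\le k$. By the induction hypothesis, (2.9) and $3\delta\cdot605J^2<1/4$, we have $\sum_{n=p}^{q-2}Q_n\le0$. Applying (2.8) and (2.11) to $[p,q-1]$ gives $\|v_{q-1}\|^2\le20\sigma_p$, and this bound also holds when $q=p+1$. Thus $Q_{q-1}\le5\sigma_p$, and the right side of (2.11) is at most $7\sigma_p$. It follows that

$$\|z_q-z_p\|^2+\|v_q\|^2\le70\sigma_p,\qquad\sum_{n=p+1}^qc_{n-1}(f_n-f_p)\le4\sigma_p. \tag{2.13}$$

We draw two consequences. First, call $n$ a *record* of an interval if $f_n<f_j$ for all earlier indices $j$ of that interval. The left endpoint counts as a record. If $n'<n\le k$ are consecutive records and $n>n'+1$, then $[n',n-1]$ is an excursion. By (2.13),

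$$\|v_n\|^2\le2\sigma_{n-1}+140\sigma_{n'}. \tag{2.14}$$

Second, let $[p,n]$ be an excursion with $n\le k$, and let $\Sigma_n$ be the sum of $\sigma_j$ over $\max\{p,n-J\}\le j<n$. Then

$$\|v_n\|^2\le560J^{-2}\sigma_p+3J\Sigma_n. \tag{2.15}$$

To see this, note that $\|v_n-v_j\|^2\le J\Sigma_n$ for $\max\{p,n-J\}\le j\le n$. If $n-J<p$, take $j=p+1$ and use $\|v_{p+1}\|^2\le\sigma_p\le\Sigma_n$. If $n-J\ge p$, compare $v_n$ with the mean of $v_{n-J+1},\dots,v_n$. This mean equals $(z_n-z_{n-J})/J$, and by (2.13) its squared norm is at most $280J^{-2}\sigma_p$.

*Step 3: the induction step.* Fix an excursion $[m,k]$. For $m<n\le k$, define the *parent* of $n$ as the largest $p<n$ with $f_p\le f_n$. Then $p\ge m$, and $[p,n]$ is an excursion.

Let $n_1<\dots<n_r$ be all the indices in $(m,k]$ with a given parent $p$. They are exactly the records of $[p+1,n_r]$. In particular, $n_1=p+1$ and $\|v_{n_1}\|^2\le\sigma_{n_1-1}$. The numbers $\ell_i=f_{n_i}-f_p$ are nonnegative and decreasing, and $\ell_1\le4\sigma_p/c_0$ by (2.13).

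Let $i\ge2$. If $n_i>n_{i-1}+1$, we use (2.14). For the remaining $i$, (2.10) gives

$$\|v_{n_i}\|^2\le\sigma_{n_i-1}+2c_{n_i-1}(\ell_{i-1}-\ell_i). \tag{2.16}$$

We divide these $i$ into three groups.

1. Those with $\ell_{i-1}\le4\sigma_p/C_0$. By telescoping, the last terms in (2.16) sum to at most $8\sigma_p$.
2. Those not in the first group with $\ell_{i-1}\le J\ell_i$. By (2.13), the last terms in (2.16) sum to at most $8J\sigma_p$.
3. Those with $\ell_{i-1}>4\sigma_p/C_0$ and $\ell_i<\ell_{i-1}/J$. If there are $\nu\ge1$ of them, the last one satisfies $4\sigma_p/C_0<\ell_{i-1}\le4J^{1-\nu}\sigma_p/c_0$. Hence $J^{\nu-1}<\kappa$, and so $\nu\le J^4$. For these indices we use (2.15) in place of (2.16).

Now sum over all parents. Each index has one parent, each index occurs as $n'$ in (2.14) at most once, and each $\sigma_j$ occurs in at most $J$ of the sums $\Sigma_n$. Therefore

$$\sum_{n=m+1}^k\|v_n\|^2\le\big(2+140+8+8J+560J^2+3J^2\big)\sum_{n=m}^{k-1}\sigma_n.$$

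Since $J\ge2$, this proves (2.12). Thus (2.12)–(2.14) hold with no restriction on the right endpoint.

*Step 4: arbitrary intervals.* In any interval $[m,k]$, the indices that are not records lie in disjoint excursions starting at records. We apply (2.12) to these excursions. To each record other than $m$ we apply (2.10) if the preceding index is a record, and (2.14) otherwise. This gives

$$\sum_{n=m+1}^k\|v_n\|^2\le(605J^2+142)\sum_{n=m}^{k-1}\sigma_n+2C_0\Big(f_m-\min_{m\le n\le k}f_n\Big).$$

Since $4\delta(605J^2+142)<1/4$, inequality (2.9) now yields (2.6) with $K=8\delta C_0$. This completes the proof of the lemma.

We return to Theorem 2.2. Since $\varepsilon_n$ is nonincreasing, $\sup_{k\ge n}\eta_k=o(\varepsilon_n)$. So we may assume that $\eta_n$ is nonincreasing. By (2.2), for all $x\in H$,

$$\langle d_{n+1},z_{n+1}-x\rangle\ge c_n\big(F_n(z_{n+1})-F_n(x)\big)-\eta_n(1+\|z_{n+1}\|)\|z_{n+1}-x\|. \tag{2.17}$$

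To absorb the errors, put $G(x)=(1+\|x\|)x$. The identity

$$\langle G(x)-G(y),x-y\rangle=\Big(1+\frac{\|x\|+\|y\|}2\Big)\|x-y\|^2+\frac{\|x\|+\|y\|}2\big(\|x\|-\|y\|\big)^2$$

shows that $(1+\|x\|)\|x-y\|\le2\|G(x)-G(y)\|$. For $n\ge2$ define

$$\beta_n=\frac{2\eta_n}{c_0}\|G(z_{n+1})-G(z_n)\|,\qquad f_n=F_{n-1}(z_n)-\sum_{i=2}^{n-1}\beta_i.$$

For $2\le m<n$ we have

$$F_{n-1}(z_m)\le F_{m-1}(z_m)<\infty,\qquad\eta_{n-1}(1+\|z_n\|)\|z_n-z_m\|\le c_0\sum_{i=m}^{n-1}\beta_i.$$

Hence (2.17) implies (2.4), and the lemma applies.

Following the construction of available storage due to J. C. Willems [12], set

$$W_m=\sup_{k\ge m}\Big\{b\|v_k\|^2+\sum_{n=m}^{k-1}\big(Q_n+\delta\|v_{n+1}\|^2-K\beta_n\big)\Big\}.$$

Taking $k=m$ for the lower bound, and using (2.6) and $F_n\ge0$ for the upper bound, we get

$$b\|v_m\|^2\le W_m\le K\big(\|v_m\|^2+F_{m-1}(z_m)\big). \tag{2.18}$$

The definition also gives $W_m\ge W_{m+1}+Q_m+\delta\|v_{m+1}\|^2-K\beta_m$. By (2.5) and (2.3), the numbers $V_n=E_n(x_*)+W_n$ therefore satisfy

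$$V_n\ge\delta\big(\|z_n-x_*\|^2+\|v_n\|^2\big), \tag{2.19}$$

$$V_{n+1}\le V_n-2(1+s_{n+1})\langle d_{n+1},z_{n+1}-x_*\rangle-\delta\|v_{n+1}\|^2+K\beta_n. \tag{2.20}$$

Put $P_n=F_n(z_{n+1})-F_n(x_n)\ge0$. By (2.19), both $\beta_n$ and the error term of (2.17) at $x=x_*$ are at most $C\eta_n(1+V_{n+1})$. Thus

$$V_{n+1}\le V_n-2c_0P_n-\delta\|v_{n+1}\|^2+C\Delta_n+C\eta_n(1+V_{n+1}).$$

On the other hand, (2.18), (2.1) and Theorem 2.1 give

$$\varepsilon_nV_{n+1}\le C\varepsilon_n\big(\|z_{n+1}-x_*\|^2+\|v_{n+1}\|^2+F_n(z_{n+1})\big)\le C\big(P_n+\|v_{n+1}\|^2\big)+o(\varepsilon_n).$$

Since $\Delta_n+\eta_n=o(\varepsilon_n)$, there is $\chi>0$ such that, for large $n$,

$$(1+\chi\varepsilon_n)V_{n+1}\le V_n+o(\varepsilon_n).$$

A nonnegative sequence with $V_{n+1}\le(1-a_n)V_n+o(a_n)$, where $0<a_n\le1$ and $\sum a_n=\infty$, tends to zero [13]. We apply this with $a_n=\chi\varepsilon_n/(1+\chi\varepsilon_n)$. By (2.19), $z_n\to x_*$. ∎

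We now pass to algorithm (1.2). The second case below contains Theorem 2.2 of [1].

**Theorem 2.3.** *Let $\{z_n\}$ satisfy* (1.2), *with maximal monotone operators satisfying* (1.3). *Assume* (i), (ii) *and $h_n=o(\varepsilon_n)$. Then $z_n\to x_*$ in each of the following cases:*

1. *$g(t)\le C(1+t)$, and one of* (a)–(c) *holds.*
2. *$g$ is bounded on bounded sets, and $\max\{0,\gamma_n-\frac13\}\|z_n-z_{n-1}\|=o(\varepsilon_n)$. The latter condition holds for every sequence $\gamma_n\in[0,\frac13]$.*

**Proof.** Replace each element of $A_j^n(z_{n+1})$ in (1.2) by its projection onto $\partial\varphi_j(z_{n+1})$. This gives the inclusion in (2.2) with $\|e_n\|\le Ch_ng(\|z_{n+1}\|)$, and settles the first case.

In the second case, replace $\gamma_n$ by $\min\{\gamma_n,1/3\}$, at the cost of an additional error of norm $o(\varepsilon_n)$. The new coefficients satisfy (c), so it suffices to show that $\{z_n\}$ is bounded. For these coefficients,

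$$s_n\le\tfrac12,\qquad Q_n\le0,\qquad E_n:=E_n(x_*)\ge\tfrac12\|z_n-x_*\|^2.$$

By (1.3), $A_j^n(x_*)$ contains an element of norm at most $h_ng(\|x_*\|)$. Monotonicity therefore gives

$$\langle d_{n+1},z_{n+1}-x_*\rangle\ge c_0\varepsilon_n\|z_{n+1}-x_*\|^2-C\varepsilon_n\|z_{n+1}-x_*\|.$$

By (2.3), for some $R>0$,

$$E_{n+1}\le E_n+c_0\varepsilon_n\big(\tfrac12R^2-\|z_{n+1}-x_*\|^2\big).$$

If $\|z_{n+1}-x_*\|\ge R$, then $E_{n+1}\le E_n$. If $\|z_n-x_*\|\ge R$ and $n\ge2$, then $E_{n+1}\le E_{n-1}$, because $\varepsilon_n\le\varepsilon_{n-1}$. If both distances are less than $R$, then $E_{n+1}\le5R^2$. Hence $\{E_n\}$ is bounded, and so is $\{z_n\}$. ∎

The next theorem shows that (c) has the optimal order as $\kappa\to\infty$, and (b) as $\kappa\to1$.

**Theorem 2.4.** *Let $\gamma\in(1/3,1)$ and $\alpha_n\searrow0$. There exist a finite strongly convex functional $\varphi_0$ on a finite-dimensional space and periodic positive steps $c_n$ such that the exact algorithm, with $\gamma_n\equiv\gamma$ and $\varphi_j=0$ for $j\ge1$, has a nonconstant periodic orbit. Moreover, both estimates in* (1.6) *hold, with constants independent of $N$.*

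**Proof.** We construct the orbit first and then interpolate a functional, in the spirit of [14]. The rescaling of subgradients in Step 2 follows an idea of S. N. Afriat [15].

*Step 1: the orbit.* Put $\theta=2\gamma/(1-\gamma)>1$ and $\lambda=\max\{(\theta-1)/2,\ \theta-3/2\}$. Then $\lambda>0$ and $\lambda+1<\theta<\lambda+2$. For $a>0$ let

$$\phi(t)=e^{-a(t^2+\lambda t)},\qquad D_i=\phi(i)-\phi(i+1)=\int_i^{i+1}a(2t+\lambda)\phi(t)\,dt.$$

For $i\ge1$, comparison of the integrands gives

$$\gamma D_{i+1}\le\gamma\frac{\lambda+4}{\lambda+2}D_i<D_i.$$

On the other hand,

$$\mu:=\gamma D_1-D_0=a(1-\gamma)(\theta-\lambda-1)+O(a^2), \tag{2.21}$$

uniformly for bounded $\lambda$. Fix $a$ so small that $0<\mu<1$ and $e^{4a\lambda+a\lambda^2/4}\le2$. Let $L\ge3$ be the least integer with $\gamma^3(1-\gamma)e^{2a\lambda L}\ge320$.

Choose vectors $u_1,\dots,u_L$ with

$$\langle u_k,u_l\rangle=e^{a\lambda(k+l)-a(k-l)^2}=e^{2a\lambda l}\phi(l-k),$$

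and let $H$ be their span. For example, take a common multiple of the functions $t\mapsto e^{a\lambda k-2a(t-k)^2}$ in $L^2(\mathbb R)$. Put

$$w=\frac{u_L}{1+\gamma^L/2},\qquad z_k=u_k-\tfrac12\gamma^kw\quad(1\le k\le L),\qquad z_{L+1}=0,$$

and extend $z_k$ to all integers with period $L+1$. Note that $z_L=w$. As before, let $d_k=\gamma(z_{k-1}-z_{k-2})-(z_k-z_{k-1})$. We claim that

$$\langle d_k,z_l-z_k\rangle\le-\mu/2,\qquad1\le k<l\le L+1. \tag{2.22}$$

For $3\le k\le L$, the terms containing $w$ cancel in $d_k$, so

$$\langle d_k,u_l\rangle=e^{2a\lambda l}(\gamma D_{l-k+1}-D_{l-k}),\qquad k\le l\le L.$$

This is at least $\mu$ for $l=k$ and is negative for $l>k$. Thus, for $3\le k<l\le L$,

$$\langle d_k,z_l-z_k\rangle=\langle d_k,u_l\rangle-\langle d_k,u_k\rangle+\tfrac12(\gamma^k-\gamma^l)\langle d_k,w\rangle\le-\mu.$$

For $3\le k<L$ and $l=L+1$, the same computation applies with $u_l$ and $\gamma^l$ replaced by zero. For $k=L$, the left side of (2.22) equals $-\langle d_L,w\rangle\le-\mu/2$.

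For $k=1,2$ we have $d_k=y_k-\gamma w/2$, where $y_1=-u_1$ and $y_2=(1+\gamma)u_1-u_2$. By the choice of $a$, $0<\langle u_i,u_l\rangle\le2$ for $i=1,2$ and $1\le l\le L$. Hence $|\langle y_k,z_l\rangle|\le9$ for all $l$, and

$$\langle w,z_l-z_k\rangle\ge\tfrac12\gamma^2(1-\gamma)\|w\|^2-2,\qquad k<l\le L+1.$$

Since $\|w\|^2\ge e^{2a\lambda L}/4$, we obtain

$$\langle d_k,z_l-z_k\rangle\le19-\tfrac14\gamma^3(1-\gamma)\|w\|^2\le-1.$$

This proves (2.22). In particular, the sequence $\{z_k\}$ is not constant.

*Step 2: the functional.* In this step $k,l\in\{1,\dots,L+1\}$. Put

$$R=\max_{k,l}|\langle d_k,z_l-z_k\rangle|,\qquad r=2+4R/\mu,\qquad f_k=\mu r^{-k}/4.$$

Then

$$f_k+r^{-k}\langle d_k,z_l-z_k\rangle<f_l\qquad(l\ne k).$$

Indeed, for $l>k$ the left side is negative by (2.22). For $l<k$ it is at most $r^{-k}(\mu/4+R)<f_{k-1}\le f_l$.

Consequently, for small $\tau>0$ and any $M>0$, the maximum in

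$$\varphi_0(x)=M\max_k\big\{f_k+r^{-k}\langle d_k,x-z_k\rangle+\tau\|x-z_k\|+\tau\|x-z_k\|^2\big\}$$

is attained at $x=z_k$ by the $k$th term. This functional is strongly convex, and $\partial\varphi_0(z_k)$ contains the closed ball with centre $Mr^{-k}d_k$ and radius $M\tau$.

Choose $M$ with $M\tau\ge\varepsilon_1\max_k\|z_k\|$. Then $Mr^{-k}d_k\in\partial F_n(z_k)$ for all $n$. Set $c_n=r^k/M$ when $n+1\equiv k\pmod{L+1}$. We get $d_{n+1}\in c_n\partial F_n(z_{n+1})$, so $\{z_n\}$ is an orbit of the exact algorithm. The ratio of the largest step to the smallest is $r^L$.

*Step 3: large $\kappa$.* Let $\gamma=\frac13+\omega$ with $\omega\to0$. Then $\lambda=\theta-\lambda-1\asymp\omega$. By (2.21), we can take $a\asymp\omega$ with $\mu\asymp\omega^2$. The minimality of $L$ gives $L=O(\omega^{-2})$ and $e^{2a\lambda L}=O(1)$, whence $R=O(1)$. Therefore

$$\ln r^L=O\big(\omega^{-2}\ln(1/\omega)\big).$$

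For large $\kappa$, take $\omega$ to be a sufficiently large absolute constant times $\sqrt{\ln\ln\kappa/\ln\kappa}$. Then $r^L\le\kappa$, so $\gamma^*(\kappa)\le\frac13+\omega$.

Conversely, the least integer $J\ge2$ with $J^{J^4}\ge\kappa$ satisfies $J^4\asymp\ln\kappa/\ln\ln\kappa$. By Theorem 2.2(c), $\gamma^*(\kappa)\ge\frac13+10^{-5}J^{-2}$. This proves the first estimate in (1.6).

*Step 4: $\kappa$ close to $1$.* By Theorem 2.2(b),

$$1-\gamma^*(\kappa)\le\frac{(\sqrt\kappa-1)^2}{1+\kappa}\le\frac{(\kappa-1)^2}8.$$

For the opposite bound we use parametric resonance in $H=\mathbb R$. For a large integer $T$, put

$$\tau=\pi/T,\qquad\gamma=1-\tau^2,\qquad t_n=(n+\tfrac12)\tau,\qquad z_n=\sin t_n+\frac\tau4\cos3t_n.$$

Then $d_n=-(z_n-2z_{n-1}+z_{n-2})-\tau^2(z_{n-1}-z_{n-2})$. Taylor's formula gives, uniformly in $n$,

$$\tau^{-2}d_n=z_n+2\tau(\cos3t_n-\cos t_n)+O(\tau^2)=z_n-8\tau\cos t_n\sin^2t_n+O(\tau^2).$$

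Since $|\sin t_n|\ge\tau/\pi$, we have $|z_n|\ge(1-\pi/4)|\sin t_n|$. It follows that $d_n/z_n=\tau^2(1+O(\tau))$.

Take $\varphi_0(x)=Mx^2/2$ with $M\ge\varepsilon_1/\tau$, take $\varphi_j=0$ for $j\ge1$, and set

$$c_n=\frac{d_{n+1}}{(M+\varepsilon_n)z_{n+1}}.$$

These steps are positive, and the ratio of any two of them is at most $1+C_1\tau$ with an absolute constant $C_1$. The sequence $\{z_n\}$ is an orbit of the exact algorithm, and $z_{n+T}=-z_n\ne0$. Choosing $T=\lceil C_1\pi/(\kappa-1)\rceil$, we obtain $1-\gamma^*(\kappa)\ge\tau^2\asymp(\kappa-1)^2$. ∎

In [1] it is also assumed that $0\notin S$. Both examples can be made to satisfy this: add a real variable $t$, add the term $\varepsilon_1|t-1|$ to $\varphi_0$, and keep $t=1$ along the orbit.

**Remark.** For $\alpha_n=(1+n)^{-p}$ and $h_n=(1+n)^{-h}$, Theorem 2.3 requires

$$0<p\le\frac1{N+1},\qquad h>p(N+1),$$

whereas (1.5) requires $p<1/(2N+1)$ and $h>2p(N+1)$. If the steps are nondecreasing, (a) holds for every sequence $\gamma_n\in[0,\bar\gamma]$ with $\bar\gamma<1$.

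Condition (ii) cannot be dropped, and $o(\varepsilon_n)$ cannot be replaced by $O(\varepsilon_n)$ in the error bound. To see this, let all $\varphi_j=0$, so that $x_*=0$. If $\gamma_n=0$ and $\sum\varepsilon_n<\infty$, the exact iterates $z_{n+1}=z_n/(1+c_n\varepsilon_n)$ have a nonzero limit whenever $z_1\ne0$. If $A_0^n(x)=-\varepsilon_nu$ with $u\ne0$, and $A_j^n=0$ for $j\ge1$, then $z_n\equiv u$ satisfies (1.2).

## 3. Application

Both applications in [1] inherit these results. For a consistent system of inequalities $f_j(x)\le0$ with lower semicontinuous convex $f_j$, take $\varphi_j=\max\{0,f_j\}$. For nonexpansive potential mappings $T_j=\nabla f_j$ with a common fixed point, take $\varphi_j=\frac12\|\cdot\|^2-f_j$. Its gradient $I-T_j$ is monotone and vanishes exactly at the fixed points of $T_j$. Under the hypotheses of Theorem 2.3, algorithm (1.2) converges strongly to the feasible point, or the common fixed point, of least norm.

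The lemma also applies to the inertial proximal method of [2, 3], which has no regularization term.

**Theorem 3.1.** *Let $\varphi$ be a proper lower semicontinuous convex functional that has a minimizer, and let*

$$c_n\partial\varphi(z_{n+1})+z_{n+1}-z_n\ni\gamma_n(z_n-z_{n-1}),$$

*with $c_n$ and $\gamma_n$ as in* (i). *Under any one of* (a)–(c), *the sequence $\{z_n\}$ converges weakly to a minimizer. For a given $\kappa$, the supremum of the bounds $\bar\gamma$ that guarantee weak convergence satisfies* (1.6).

**Proof.** Repeat the derivation of (2.18)–(2.20) with $F_n=F:=\varphi-\min\varphi$, with $\eta_n=0$, and with an arbitrary minimizer $x$ in place of $x_*$. We obtain

$$0\le V_{n+1}\le V_n-2c_0F(z_{n+1})-\delta\|v_{n+1}\|^2.$$

Hence $V_n$ converges, $\{z_n\}$ is bounded, $v_n\to0$ and $F(z_n)\to0$. By (2.18), $W_n\to0$, so $V_n-\|z_n-x\|^2\to0$.

Thus $\|z_n-x\|$ converges for every minimizer $x$, and every weak cluster point of $\{z_n\}$ is a minimizer. By Opial's lemma [16], these two properties imply weak convergence to a minimizer. Finally, both examples in the proof of Theorem 2.4 remain valid for $\varepsilon_n=0$, with $M=1$. ∎
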